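# Online Convex Optimization With Time-Varying Constraints When Errors Cannot Cancel

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies online convex optimization with time-varying constraints when only the positive part of each regret term and each constraint value is counted. The agent receives local feedback, and no Slater condition is imposed. We first show that sublinear drift of the benchmark sequence, which suffices for the usual signed metrics, is not enough here: regret can be linear in the plane even if the benchmark never moves. The missing quantity is the drift $W$ of the optimal values. With $P$ denoting one plus the drift of the benchmark, we prove that the dimension-free minimax sum of the two metrics under gradient feedback is**
$$T^{3/5}P^{2/5}+T^{2/3}\big(P\min\{W,1\}\big)^{1/3}+\sqrt{TW},$$
**up to one factor of $\log T$. For $W\le P$, this rate is attained by an explicit algorithm that takes one projected subgradient step per slot and extends to two-point bandit feedback. When the loss is known, we also determine the whole tradeoff between the two metrics. It passes through the pair $\sqrt{TP}$ and $T^{3/4}P^{1/4}$ that Cao and Liu obtained for the signed metrics.**

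***Index Terms*—Bandit feedback, constrained optimization, minimax rates, online convex optimization (OCO), strong regret.**

## I. Introduction

Online convex optimization (OCO) models an agent who must act before seeing the current loss [1]. In many applications the constraints are also unknown when the action is taken, so the agent is judged by both regret and constraint violation. These are usually sums of signed terms. An infeasible action can cost less than the constrained optimum, and an overcautious one leaves slack in the constraints. Both sums can therefore be small although no single action is close to solving its own problem.

In [2], Mahdavi *et al.* studied OCO with fixed long-term constraints. Time-varying constraints with a dynamic benchmark were treated in [3]. In [4], Cao and Liu used only gradient or two-point feedback and obtained regret $\mathcal O(\sqrt{T\Delta})$ and violation $\mathcal O(T^{3/4}\Delta^{1/4})$, where $\Delta$ is the drift of the per-slot optima. They also wrote down the versions of both metrics that sum positive parts, and set them aside as difficult or perhaps impossible to make sublinear.

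Later work on adversarial OCO removed cancellation from the violation but kept it in the regret [5]–[10]. In [8], Sinha and Vaze obtained $\mathcal O(\sqrt T)$ static regret with $\mathcal O(\sqrt T\log T)$ violation. Dynamic comparators were considered in [9], where the sharper regret bound requires projecting onto each slot's feasible set. Summing positive parts in *both* metrics is known as *strong* regret and violation in the study of constrained Markov decision processes [11]–[13]. Those three works concern a single stationary problem. We know of no sublinear guarantee for the strong pair in the model of [4] without a constraint qualification.

We therefore ask when the strong pair can be made sublinear in that model, and at what rate. Our contributions are as follows.

1) For gradient feedback, we bound the strong pair in terms of the drifts of the optimal points and of the optimal values (Theorems 1 and 2). The bounds are optimal up to $\log T$ for all sizes of the two drifts (Theorem 5).
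2) For two-point bandit feedback, we give an algorithm with the same exponents as Theorem 1 (Theorem 3).
3) We show that the drift of the optimal points alone guarantees nothing, and that some prior bound on the drifts is indispensable (Theorem 4).

Several tools are borrowed. The primal step is Polyak's [14], which was used for constrained OCO in [16]. Raising a target value after too much movement comes from subgradient level methods [15]. Our rule for choosing targets, and the dichotomies in our lower bounds, are inspired by apple tasting [17], especially the idea in [18] of increasing the weights of hypotheses that were passed over. Theorem 2 follows the Bayesian and information-theoretic method of [19], [20].

Section II formulates the problem. Sections III and IV treat gradient and bandit feedback, respectively. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

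### A. Gradient Feedback

In each slot $t=1,\dots,T$, where $T\ge2$, the agent submits $x_t\in\mathcal X\subset\mathbb R^n$. It then receives the values and subgradients at $x_t$ of a loss $f_t$ and a constraint $g_t$. Several constraints are handled by letting $g_t$ be their maximum. The functions are fixed before play begins. Our upper bounds accept any subgradient, and our lower bounds use the one of least norm. The benchmark and its value are
$$x_t^*\in\arg\min_{x\in\mathcal X}\{f_t(x)\mid g_t(x)\le0\},\qquad v_t:=f_t(x_t^*).\tag{1}$$
With $[y]^+=\max\{y,0\}$, the *strong regret* and *strong violation* are
$$\mathrm{Reg}^+:=\sum_{t=1}^T[f_t(x_t)-v_t]^+,\qquad \mathrm{Vio}^+:=\sum_{t=1}^T[g_t(x_t)]^+.$$
When both are sublinear, almost every action is almost feasible and almost optimal in its own slot.

Two neighboring problems are easy. If the whole functions are revealed, the agent can replay $x_{t-1}^*$. If a known $\lambda$ bounds the Lagrange multipliers of (1), then $f_t+(\lambda+1)[g_t]^+-v_t$ dominates both summands, and online gradient descent [1] applies to it. We assume neither.

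### B. Bandit Feedback

Under bandit feedback, the agent names two query points in $\mathcal X$ together with $x_t$. It observes only the values of $f_t$ and $g_t$ at those points. The metrics are then taken in expectation.

### C. Assumptions and Preliminaries

Let $\mathbb B$ be the Euclidean unit ball and $\Pi$ the Euclidean projection. We write $\log$ for $\log_2$. All implied constants are universal.

*Assumption 1:* The set $\mathcal X\subset\mathbb B$ is closed and convex, and (1) is feasible for every $t$.

*Assumption 2:* The functions $f_t,g_t:\mathbb R^n\to\mathbb R$ are convex and $1$-Lipschitz, and $|f_t|\le1$ on $\mathcal X$.

Up to scaling, this is the setting of [4], except that we allow nonsmooth functions and bound the losses rather than their differences. Every summand of either metric is at most $2$. We will often use
$$\big|\|x-u\|^2-\|x-u'\|^2\big|\le4\|u-u'\|,\qquad x,u,u'\in\mathbb B.\tag{2}$$

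*Definition 1:* The *point drift* and the *value drift* are
$$\Delta(T):=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad\Gamma(T):=\sum_{t=2}^T|v_t-v_{t-1}|.$$
For $1\le P\le T$ and $0\le W\le T$, a *$(P,W)$-instance* is one with $1+\Delta(T)\le P$ and $\Gamma(T)\le W$.

If the loss is time invariant, then $\Gamma(T)\le\Delta(T)$. The rate to be established is
$$\Phi(T,P,W):=T^{3/5}P^{2/5}+T^{2/3}\big(P\min\{W,1\}\big)^{1/3}+\sqrt{TW}.$$

## III. Strong Regret and Violation With Gradient Feedback

### A. Algorithm Development

In slot $t$, the agent holds a *level* $\ell_t\in[-1,1]$, which is its guess of $v_t$. Let $\psi_t:=\max\{f_t-\ell_t,\,g_t\}$. The feedback provides a subgradient $d_t$ of $\psi_t$ at $x_t$, and the agent computes
$$h_t=[\psi_t(x_t)]^+,\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-h_td_t).\tag{3}$$
Then $0\le h_t\le2$ and
$$\mathrm{Vio}^+\le\sum_th_t,\qquad\mathrm{Reg}^+\le\sum_th_t+\sum_t[\ell_t-v_t]^+.\tag{4}$$

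A large sum of $h_t^2$ shows that the level is too low. A level that is too high produces no signal. The agent must therefore return to low levels regularly, climb back in few steps, and avoid overshooting the same value many times.

Split the horizon into $N\le T$ consecutive *blocks*, each of length at most $2T/N$. Put $M=N^2$ and use the levels $y_k=-1+2k/M$ for $k=0,\dots,M$. Level $k$ carries a weight $w_k$. Write $S_k=w_0+\dots+w_k$, and let $k^+$ be the least $i$ with $S_i>2S_k$, or $\infty$ if there is none.

---
**Algorithm 1:** Level Search With Gradient Feedback (parameters $N$, $B$).

1. Initialize $x_1\in\mathcal X$, $w_0=\dots=w_M=1$, and $H=-1$.
2. At the start of each block, set $k=0$, $a=-1$, and $A=0$.
3. In each slot $t$ of the block:
   - Set $\ell_t=y_k$, submit $x_t$, apply (3), and add $h_t^2$ to $A$.
   - If $A>B$ and $k<M$, *reject* the level: set $a\leftarrow k$ and $H\leftarrow\max\{H,k\}$, and then $k\leftarrow\min\{k^+,H+N,M\}$ and $A\leftarrow0$.
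4. At the end of the block, reset $w_i=1$ for $i\le a$, and double $w_i$ for $a<i<k$.

---

Thus $a$ is the last index rejected in the block, and $H$ is the highest index ever rejected. Levels that were skipped and not later refuted become harder to skip. The slots that a block spends at one level form a *phase*.

### B. Performance Analysis

Let $\bar v_j$ be the largest $v_t$ in block $j$, and let $\delta_j$ be the point drift within that block.

*Lemma 1:* In a phase of block $j$ whose level is at least $\bar v_j$, we have $\sum h_t^2\le4(1+\delta_j)$.

*Proof:* Since $\psi_t(x_t^*)\le0$, convexity gives $h_t\,d_t^{\mathsf T}(x_t-x_t^*)\ge h_t^2$. Hence $\|x_{t+1}-x_t^*\|^2\le\|x_t-x_t^*\|^2-h_t^2$. Sum over the phase and use (2). ■

Call block $j$ *misled* if it rejects a level that is at least $\bar v_j$. Let $J$ be the number of misled blocks, and put $\Lambda=\log(3N^3)$. The next lemma holds however the numbers $h_t$ are generated.

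*Lemma 2:* There are at most $4N\Lambda$ phases, and
$$\sum_t[\ell_t-v_t]^+\le12\Lambda\,\frac TN\Big(\frac1N+\Gamma(T)+J\Big).\tag{5}$$

*Proof:* See Appendix A. ■

We use the following tuning, with $\nu=1$ here and $\nu=n$ in Section IV:
$$\begin{aligned}
&D=P,&&N=\Big\lceil\max\Big\{\big(\tfrac T{\nu P}\big)^{1/5},\big(\tfrac{TW^2}{\nu P}\big)^{1/3}\Big\}\Big\rceil&&\text{if }W\le1,\\
&D=2,&&N=\big\lceil(TP^2/\nu)^{1/3}\big\rceil&&\text{if }1<W\le P.
\end{aligned}\tag{6}$$

*Theorem 1:* Let $W\le P$. Run Algorithm 1 with (6) for $\nu=1$ and with $B=4D$. On every $(P,W)$-instance,
$$\mathrm{Reg}^++\mathrm{Vio}^+=\mathcal O\big(\Phi(T,P,W)\log T\big).$$

*Proof:* A phase below the top level contributes at most $B+4$ to $\sum_th_t^2$. A phase at the top level $y_M=1$ is covered by Lemma 1, and each block has at most one such phase. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\sum_th_t\le\sqrt{T\big(4N\Lambda(B+4)+4P\big)}=\mathcal O\big(\sqrt{TND\log T}+\sqrt{TP}\big).\tag{7}$$
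By Lemma 1, a block with $1+\delta_j\le D$ is not misled. So $J=0$ if $D=P$, and $J\le P$ if $D=2$.

Now combine (4), (5), and (7). Up to a factor $\mathcal O(\log T)$, the sum of the two metrics is at most
$$\sqrt{TNP}+\frac T{N^2}+\frac{TW}N\quad(W\le1),\qquad\sqrt{TN}+\sqrt{TP}+\frac{TP}N\quad(1<W\le P).$$
Substituting (6) and using $P\le T$ completes the proof. ■

If the loss is known, regret can be traded against violation.

*Corollary 1:* Suppose that $f_t$ is known before $x_t$ is chosen, and let $W\le P\le\rho\le T$. Then one can guarantee, on every $(P,W)$-instance,
$$\mathrm{Reg}^+=\mathcal O(\rho\log T),\qquad\mathrm{Vio}^+=\mathcal O\big(T\sqrt{P\log T/\rho}\,\big).$$

*Proof:* Use $\psi_t=g_t$ in (3). Before submitting $x_t$, project it onto
$$\{x\in\mathcal X\mid f_t(x)\le\max\{\ell_t,\min\nolimits_{\mathcal X}f_t\}\}.$$
This set contains $x_t^*$ whenever $\ell_t\ge v_t$, so Lemma 1 still holds. Moreover, $[f_t(x_t)-v_t]^+\le[\ell_t-v_t]^+$. Take $D=2$, $B=8$, and $N=\lceil TP/\rho\rceil$ in (5) and (7). ■

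*Remark 1:* At $\rho=\sqrt{TP}$, Corollary 1 gives $\sqrt{TP}$ and $T^{3/4}P^{1/4}$ up to logarithms. These are the rates of [4, Theorem 1], now without cancellation. Theorem 5(b) shows that this pair lies on the optimal tradeoff curve for the strong metrics.

### C. Rapidly Varying Optimal Values

For $W>P$, we use a different argument. It proves that an algorithm exists but does not provide an efficient one.

*Theorem 2:* For every $\mathcal X,T,P,W$, there is a deterministic algorithm with gradient feedback such that, on every $(P,W)$-instance,
$$\mathrm{Reg}^++\mathrm{Vio}^+=\mathcal O\Big(\min\big\{T^{2/3}P^{1/3}+\sqrt{TW},\ \sqrt{T(nP+W)}\big\}\log T\Big).$$

We first reduce the problem to a game with finitely many histories. The tangents of $f_t$ and $[g_t]^+$ at $x_t$ belong to the compact set of $1$-Lipschitz affine functions with values in $[-3,2]$ on $\mathcal X$. Take a finite $\frac1{2T}$-net of this set in the supremum norm on $\mathcal X$, and lower each member by $\frac1{2T}$. From the resulting family, the agent can select $\hat f_t\le f_t$ and $\hat g_t\le[g_t]^+$ on $\mathcal X$, each accurate to $1/T$ at $x_t$.

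A *scenario* $\omega$ consists of $T$ pairs $(\hat f_t,\hat g_t)$ from this family, points $u_t\in\mathcal X$ with drift at most $P-1$, and numbers $v_t\in[-1,1]$ with drift at most $W$, such that
$$\hat f_t(u_t)\le v_t,\qquad\hat g_t(u_t)\le0.\tag{8}$$
Every run on a $(P,W)$-instance yields a scenario with $u_t=x_t^*$.

Given a finitely supported prior on scenarios, let $\mathcal F_t$ be generated by the first $t$ pairs. Draw $(u_t',v_t')$ from the law of $(u_t,v_t)$ given $\mathcal F_{t-1}$, conditionally independently of $\omega$. This sample violates (8) by the amount
$$\zeta_t:=\max\{\hat f_t(u_t')-v_t',\ \hat g_t(u_t')\}\le3.$$

*Lemma 3:* For every such prior and every $\epsilon\in[1/T,3]$,
$$\sum_t\Pr(\zeta_t>\epsilon)=\mathcal O\Big(\Big(\min\Big\{\frac P{\epsilon^2},\frac{nP}\epsilon\Big\}+\frac W\epsilon\Big)\log T\Big).$$

*Proof:* See Appendix B. ■

*Proof of Theorem 2:* A strategy $\pi$ assigns a point of $\mathcal X$ to each history of pairs, so the strategies form a compact convex set. The cost
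$$C(\pi,\omega)=\sum_t\big([\hat f_t(x_t)-v_t]^++[\hat g_t(x_t)]^+\big)$$
is convex and continuous in $\pi$, and $\mathrm{Reg}^++\mathrm{Vio}^+\le C+2$. For such costs, the minimax theorem [21] gives
$$\min_\pi\sup_\omega C=\sup_\mu\min_\pi\mathbb E_\mu C,$$
where $\mu$ ranges over finitely supported priors. It is therefore enough to respond to one prior.

Fix $\tau\in[1/T,1]$. Define $\ell_t$ and $x_t$ by
$$\mathbb E\big[[\ell_t-v_t']^+\mid\mathcal F_{t-1}\big]=\tau,\qquad x_t=\frac1\tau\,\mathbb E\big[[\ell_t-v_t']^+u_t'\mid\mathcal F_{t-1}\big].$$
Then $x_t\in\mathcal X$. Also $\ell_t\le2$, so the weights $[\ell_t-v_t']^+$ are at most $3$.

Put $\hat\psi_t=\max\{\hat f_t-\ell_t,\hat g_t\}$. Whenever the weight is positive, $\hat\psi_t(u_t')\le\zeta_t\le\tau+[\zeta_t-\tau]^+$. Jensen's inequality gives
$$\hat\psi_t(x_t)\le\tau+\frac3\tau\,\mathbb E\big[[\zeta_t-\tau]^+\mid\mathcal F_t\big].$$
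Slot $t$ costs at most $[\ell_t-v_t]^++2[\hat\psi_t(x_t)]^+$, and $\mathbb E[\ell_t-v_t]^+=\tau$. Hence
$$\mathbb EC\le3\tau T+\frac6\tau\int_\tau^3\sum_t\Pr(\zeta_t>\epsilon)\,d\epsilon.$$
By Lemma 3, this is bounded by each of
$$\mathcal O\Big(\tau T+\frac{P\log T}{\tau^2}+\frac{W\log^2T}\tau\Big)\quad\text{and}\quad\mathcal O\Big(\tau T+\frac{(nP+W)\log^2T}\tau\Big).$$
Take $\tau=\max\{(P/T)^{1/3},\sqrt{W/T}\log T\}$ in the first and $\tau=\sqrt{(nP+W)/T}\log T$ in the second. If the chosen $\tau$ exceeds $1$, the trivial bound $4T$ on the two metrics suffices. ■

## IV. Strong Regret and Violation With Bandit Feedback

### A. Preliminaries

As in [4], assume in this section that $r\mathbb B\subset\mathcal X$ for some $r>0$. Let $\psi$ be convex and $1$-Lipschitz, and let $\bar\psi(x)$ be its average over the ball of radius $\xi$ about $x$. Then $\bar\psi$ is convex and $\psi\le\bar\psi\le\psi+\xi$.

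For $e$ uniform on the unit sphere, put $\phi=(\psi(x+\xi e)-\psi(x-\xi e))/(2\xi)$. We have
$$|\phi|\le1,\qquad\mathbb E[\phi e]=\nabla\bar\psi(x)/n,\qquad\mathbb E\phi^2\le2/n.\tag{9}$$
The identity is from [22], and a second-moment bound of this order appears in [23]. For $n\ge2$, $\phi$ is an odd $1$-Lipschitz function of $e$, so the Poincaré inequality on the sphere gives $\mathbb E\phi^2\le1/(n-1)$. The case $n=1$ is immediate.

### B. Algorithm Development

Set $\alpha=1/(2T)$ and $\xi=\alpha r$.

---
**Algorithm 2:** Level Search With Bandit Feedback.

Run Algorithm 1 from $x_1\in(1-\alpha)\mathcal X$, with (3) replaced by the following steps.

1. Draw $e_t$ uniformly from the unit sphere, and obtain $\psi_t^\pm=\psi_t(x_t\pm\xi e_t)$.
2. Set $h_t=\big[\tfrac12(\psi_t^++\psi_t^-)\big]^+$ and $d_t=\tfrac1{4\xi}(\psi_t^+-\psi_t^-)e_t$.
3. Set $x_{t+1}=\Pi_{(1-\alpha)\mathcal X}(x_t-h_td_t)$.

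---

The query points lie in $\mathcal X$, so $h_t\le2$. With $\bar h_t=[\psi_t(x_t)]^+$, convexity and the Lipschitz property give $\bar h_t\le h_t\le\bar h_t+\alpha$. In particular, (4) remains valid.

### C. Performance Analysis

*Lemma 4:* Consider a slot in a phase of block $j$ whose level is at least $\bar v_j$. Given the past, the expected sum of $h_t^2$ from that slot to the end of the phase is at most $16n(1+\delta_j)$.

*Proof:* See Appendix C. ■

*Theorem 3:* Let $W\le P\le T/n$. Run Algorithm 2 with (6) for $\nu=n$ and with $B=36nD\lceil2\log T\rceil$. On every $(P,W)$-instance,
$$\mathbb E[\mathrm{Reg}^++\mathrm{Vio}^+]=\mathcal O\big(\Phi(T,nP,W)\log T\big).$$

*Proof:* Take a block with $1+\delta_j\le D$. It is misled only if its first phase with level at least $\bar v_j$ is rejected. Cut that phase into successive stretches, each ending as soon as its own sum of $h_t^2$ exceeds $32nD$.

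A stretch has sum at most $36nD$, so rejection requires $\lceil2\log T\rceil$ completed stretches. By Lemma 4 and Markov's inequality, each stretch is completed with conditional probability at most $1/2$. The block is thus misled with probability at most $T^{-2}$. Consequently, $\mathbb EJ\le1/N$ if $D=P$, and $\mathbb EJ\le P+1/N$ if $D=2$.

Applying Lemma 4 to the phases at the top level gives
$$\mathbb E\sum_th_t^2\le4N\Lambda(B+4)+16n(N+P).$$
Hence $\mathbb E\sum_th_t=\mathcal O(\sqrt{nTND}\log T+\sqrt{nTP})$. Substitute these bounds and (6) into (4) and (5). ■

## V. Lower Bounds

The results of this section hold for randomized algorithms under either form of feedback. For a sequence $(f_t,g_t)$ on the unit ball, a *comparator* is any sequence $u_t$ with $g_t(u_t)\le0$ and $\|u_t\|^2\le3/4$. Its drifts and the strong regret against it are defined with $u_t$ in place of $x_t^*$. With one extra coordinate, any comparator can be made the benchmark without the agent noticing.

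*Lemma 5:* Let $\mathcal A$ be an algorithm on the unit ball of $\mathbb R^{n+1}$, and let $\gamma>0$. There is a randomized strategy $\mathcal A'$ on the unit ball of $\mathbb R^n$, whose actions depend only on past functions, with the following property. For every sequence satisfying Assumption 2 and every comparator, there is a random instance for $\mathcal A$ such that:

1) both of its drifts equal those of the comparator;
2) the expected $\mathrm{Reg}^+$ of $\mathcal A$ is at least that of $\mathcal A'$ against the comparator minus $\gamma$, and the same holds for $\mathrm{Vio}^+$.

The losses of this instance are the given ones, and they ignore the extra coordinate.

*Proof:* See Appendix D. ■

Since $\gamma$ is arbitrary, it suffices to defeat $\mathcal A'$ with random sequences and comparators. Averaging then gives a deterministic instance.

Below, *windows of length $L$* are $\lfloor T/L\rfloor$ consecutive intervals starting at slot $1$. They cover at least $T/2$ slots. To *freeze* a sequence means to repeat its last functions and comparator point until time $T$. We always freeze after the last window.

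### A. Limits in the Plane

*Theorem 4:* There is a universal $c>0$ such that every algorithm on the unit disk satisfies the following.

(a) On some instance with $\Delta(T)=0$, we have $\mathbb E\,\mathrm{Reg}^+\ge T/5$.

(b) Let $2\le K\le L\le T$, with $L$ an integer. Either $\mathbb E\,\mathrm{Vio}^+\ge cKT/L$ on an instance with both drifts zero, or $\mathbb E\,\mathrm{Reg}^+\ge cL$ on an instance with both drifts at most $K$.

*Proof:* Let $s_t\in[-1,1]$ be the action of $\mathcal A'$.

(a) Take $g_t\equiv0$ and $f_t(s)=\sigma_ts$, with independent uniform signs $\sigma_t$. Against a constant comparator $u$, slot $t$ contributes $\mathbb E|s_t-u|/2$. The average over $u=\pm1/2$ is at least $1/4$.

(b) Use windows of length $L$, and *mark* each slot independently with probability $p=K/(16L)$. Let $f_t(s)=-s$. Let $g_t(s)=s$ in marked slots and $g_t\equiv0$ otherwise. Note that $s_t$ is independent of the mark of slot $t$.

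Suppose that $\mathbb E\sum[s_t]^+\ge L/4$ in every window. Then
$$\mathbb E\sum_{t\text{ marked}}[s_t]^+\ge pT/8,\tag{10}$$
and the comparator $0$ gives the first alternative.

Otherwise, fix a window where this fails, and put $r_t=\min\{\frac12,[\frac12-s_t]^+\}\ge\frac12-[s_t]^+$. The expected sum of $r_t$ over the unmarked slots of that window is at least $(1-p)L/4\ge L/8$. Let $E$ be the event that the window has at most $8pL$ marks. Markov's inequality gives $\Pr(E^c)\le1/8$. Summing within the window, we obtain
$$\mathbb E\Big[\mathbf 1_E\sum_{t\text{ unmarked}}r_t\Big]\ge L/16.\tag{11}$$
On $E$, let the comparator be $1/2$ in the unmarked slots of this window and $0$ elsewhere. On $E^c$, let it be $0$. Both drifts are at most $1+8pL\le K$, and (11) bounds the regret from below. ■

*Remark 2:* Part (a) shows that the drift assumption of [4] does not make strong regret sublinear, whatever violation is tolerated. Part (b) with $L=T$ shows that an algorithm with sublinear violation on drift-free instances has linear regret on some instances with both drifts sublinear. The prior bound on the drift assumed in [4, Corollary 1] is therefore necessary for the strong metrics.

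### B. Dimension-Free Lower Bounds

*Theorem 5:* There is a universal $c>0$ such that every algorithm on the unit ball of $\mathbb R^{2T+2}$ satisfies the following.

(a) For all $P$ and $W$, some $(P,W)$-instance has $\mathbb E[\mathrm{Reg}^++\mathrm{Vio}^+]\ge c\,\Phi(T,P,W)$.

(b) Let $3\le P\le\rho\le cT$, and let the loss be a fixed, known linear function of unit norm. If $\mathbb E\,\mathrm{Reg}^+\le\rho$ on all $(P,1)$-instances with this loss, then $\mathbb E\,\mathrm{Vio}^+\ge cT\sqrt{P/\rho}$ on one with both drifts zero.

*Proof:* Fix positive integers $k,d$ with $kd\le T$. Use windows of length $kd$, each made of $k$ *segments* of length $d$. Let $j(t)$ be the segment containing $t$. The action has a coordinate $z_t$ for each slot, a coordinate $s_j$ for each segment, and one more coordinate $y$. With independent uniform signs $\sigma_t$, let
$$g_t=\big(s_{j(t)}/\sqrt d-\sigma_tz_t\big)/\sqrt2.$$
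Let $c_j$ be the point with $s_j=1/2$, with $z_t=\sigma_t/(2\sqrt d)$ for $t$ in segment $j$, and with all other coordinates zero. Then $\|c_j\|^2=1/2$ and $g_t(c_j)=0$ for all $t$. Distinct points $c_j$ are at distance $1$.

Write $s^t$ for the coordinate $s_{j(t)}$ of the action of $\mathcal A'$ in slot $t$. Averaging over $\sigma_t$ gives $\mathbb E[g_t(x_t)]^+\ge\mathbb E[s^t]^+/\sqrt{2d}$. For any deterministic losses, either $\mathbb E\sum[s^t]^+\ge kd/4$ in every window, or this fails in some window $q$. Accordingly,
$$\mathbb E\,\mathrm{Vio}^+\ge\frac T{8\sqrt{2d}}\qquad\text{or}\qquad\mathbb E\sum_{t\in\text{window }q}\big[\tfrac12-s^t\big]^+\ge\frac{kd}4.\tag{12}$$
Let $u^q$ be the comparator that equals $c_{j(t)}$ during window $q$ and does not move before or after it. Its point drift is $k-1$. In the proof of (a), take $k=\lfloor P\rfloor$.

*First term of $\Phi$.* Let $m$ be the number of windows. In window $i$, use
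$$f_t=\max\Big\{\frac{i-1}{2m}-\frac{s_{j(t)}}m,\ y\Big\}.$$
In the first case of (12), use the fixed comparator with $y=1/2$ and all other coordinates zero. Its value is constant.

In the second case, freeze after window $q$, which does not affect the actions up to that time. Use $u^q$ with its $y$-coordinate set to $(q-2)/(2m)$. Its value equals $(q-2)/(2m)$ in every slot, and the expected regret is at least $kd/(4m)\ge(kd)^2/(4T)$.

The value drift is zero in both cases. With $d=\lfloor(T/k)^{4/5}\rfloor$, both give $\Omega(T^{3/5}P^{2/5})$.

*Second term.* Put $\beta=\min\{W,1\}$. We may assume $\beta\ge\sqrt{k/T}$, since otherwise the second term is $\mathcal O(\sqrt{TP})$ and the first dominates it. Use $f_t=-\beta s_{j(t)}$ and $d=\lfloor(T/(\beta k))^{2/3}\rfloor$, so that $kd\le T$.

In the first case of (12), use the comparator $0$. In the second, use $u^q$. Its value drift is at most $\beta$, and the expected regret is at least $\beta kd/4$. Both cases give $\Omega(T^{2/3}(P\beta)^{1/3})$.

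*Third term.* We may assume $W\ge2$, since otherwise the first term dominates. Use the marked windows of Theorem 4(b), now with $L=\lceil\sqrt{TW}\rceil$, $p=W/(32L)$, and $g_t\equiv0$. Give window $i$ its own coordinate $s_i$. Let $f_t=s_i$ in its marked slots and $f_t=-s_i$ in the others.

As before, (10) or (11) holds for the coordinate of the current window. If (10) holds, it bounds the regret against $0$. If (11) holds in window $q$, use on $E$ the fixed comparator with $s_q=1/2$ and all other coordinates zero, and use $0$ on $E^c$. The value drift is at most $1+16pL\le W$. Both cases give $\Omega(\sqrt{TW})$. This proves (a).

*Part (b).* Merge all coordinates $s_j$ into one coordinate $s$, and choose the axes so that $f_t=-s$. Then (12) still holds, and $g_t(c_{j(t)})=0$. In the first case, use the comparator $0$. In the second, use $c_{j(t)}$ in window $q$ and $0$ elsewhere. This comparator has point drift at most $(k+1)/\sqrt2\le2k$ and value drift at most $1$, and the expected regret is at least $kd/4$.

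Take $k=\lfloor(P-1)/2\rfloor\ge P/5$ and $d=\lceil5\rho/k\rceil$, so that $kd\le6\rho\le T$. The assumed regret bound excludes the second case. The first gives violation $\Omega(T\sqrt{P/\rho})$. ■

*Corollary 2:* Under gradient feedback, consider the minimax value of $\mathbb E[\mathrm{Reg}^++\mathrm{Vio}^+]$ over $(P,W)$-instances. Its supremum over all dimensions and action sets is $\Omega(\Phi(T,P,W))$ and $\mathcal O(\Phi(T,P,W)\log T)$. On the unit disk with $W=P\ge3$, it is $\Omega(\sqrt{TP})$ and $\mathcal O(\sqrt{TP}\log T)$.

*Proof:* For the first claim, use Theorem 1 if $W\le1$, Theorem 2 if $W>1$, and Theorem 5(a). For the second, use Theorem 2 and Theorem 4(b) with $K=P-1$ and $L=\lceil\sqrt{TK}\rceil$. ■

*Remark 3:* The instances produced by Lemma 5 have single-point feasible sets. Some ill-conditioning is unavoidable, in view of the penalty argument in Section II-A. However, the rates do not depend on this device. Our upper bounds use only the feasibility of $x_t^*$, so they hold against every feasible sequence within the drift budgets. For that requirement, the constructions above give the same lower bounds directly, with affine constraints and with the whole functions revealed after each slot.

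## VI. Conclusion

We have determined, up to one logarithmic factor, the dimension-free cost of forbidding cancellation in OCO with time-varying constraints and gradient feedback. It depends on how far both the optimal point and the optimal value move. For bounded point drift, the rate is $T^{3/5}$ when the optimal value is constant. One unit of value drift raises it to $T^{2/3}$, where it stays until the value drift reaches $T^{1/3}$, after which it is $\sqrt{TW}$.

Three matters remain open: the logarithmic gap, an efficient algorithm attaining the rate for $W>P$, and the optimal dependence on the dimension, particularly under bandit feedback.

## Appendix A: Proof of Lemma 2

Let $a_j$ and $b_j$ be the values of $a$ and $k$ at the end of block $j$.

*Weights.* If $a_j=-1$, no weight changes. Otherwise $b_j\le a_j^+$, so $S_{b_j-1}\le2S_{a_j}$. Doubling therefore adds at most $S_{a_j}$ to the total weight, while resetting removes $S_{a_j}-(a_j+1)$. The total grows by at most $M$ per block. Hence all weights are at least $1$, and their sum never exceeds $M+1+NM\le2^\Lambda$.

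*Phases.* Within a block, a move to $k^+$ more than doubles $S_k$, so there are at most $\Lambda$ such moves. Any other phase that is neither first nor last in its block has index $H+N$ and is rejected. This raises $H$ by $N$, which can happen at most $M/N=N$ times overall. The number of phases is thus at most $N(\Lambda+2)+N\le4N\Lambda$.

*Overshoot.* Let $\hat z_j$ be the least index whose level is at least $\bar v_j$. Put $z_j=M$ if block $j$ is misled, and $z_j=\hat z_j$ otherwise. In both cases $a_j<z_j$. Since $(\bar v_j)$ is a subsequence of $(v_t)$,
$$Z:=\sum_{j\ge2}|z_j-z_{j-1}|\le\tfrac12M\Gamma(T)+N+2MJ.\tag{13}$$
We have
$$\sum_j[b_j-z_j]^+=\sum_i\#\{j\mid z_j\le i<b_j\}.$$
Only indices $i<\max_jz_j+N$ contribute, because $b_j\le H+N$ and $H<\max_jz_j$.

Fix $i$ and a maximal run of consecutive blocks with $z_j\le i$. During this run $a_j<i$, so $w_i$ is never reset. It is doubled whenever $i<b_j$. The run therefore contributes at most $\Lambda$.

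A run starts either at $j=1$, which requires $i\ge z_1$, or at a block with $z_j\le i<z_{j-1}$. Over all contributing $i$, the number of runs is at most
$$N+\max_jz_j-z_1+\sum_{j\ge2}[z_{j-1}-z_j]^+\le N+Z.$$
Hence $\sum_j[b_j-z_j]^+\le\Lambda(N+Z)$.

Finally, let $o_j$ be the oscillation of $v_t$ in block $j$, so that $\sum_jo_j\le\Gamma(T)$. For $t$ in block $j$, we have $\ell_t\le y_{b_j}$, and so
$$[\ell_t-v_t]^+\le\frac2M\big([b_j-z_j]^++(z_j-\hat z_j)+1\big)+o_j.$$
By (13), the sum of the right-hand side over $j$ is at most
$$\Lambda\Big(\frac4N+\Gamma(T)+4J\Big)+2J+\frac2N+\Gamma(T).$$
Multiplying by the maximal block length $2T/N$ gives (5).

## Appendix B: Proof of Lemma 3

Put $\beta=\epsilon/8$ and $\sigma^2=\epsilon^2/(32\ln 2T)$. A *sketch* is a random sequence $Y=(\tilde u_t,\tilde v_t)_{t\le T}$ with two properties given $\omega$:

- $|\tilde v_t-v_t|\le\beta$;
- $\tilde u_t$ is a point within distance $\beta$ of $u_t$, plus noise that is either zero or $\mathcal N(0,\sigma^2I)$.

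We bound the sum in the lemma by the mutual information $I(Y;\omega)$, and then construct sketches for which it is small.

*Step 1: Reduction to information.* Let $\mu_t$ be the law of $Y$ given $\mathcal F_t$. Let $E_t$ be the $\mathcal F_t$-measurable set of sequences satisfying
$$\max\{\hat f_t(\tilde u_t)-\tilde v_t,\ \hat g_t(\tilde u_t)\}>\epsilon/2.$$
By (8), the true sketch lies in $E_t$ only if the noise has inner product larger than $\epsilon/4$ with one of the two slopes. The Gaussian tail bound gives $\mu_t(E_t)\le1/T$.

Now draw a scenario and its sketch from their joint law given $\mathcal F_{t-1}$, independently of $\omega$, and let this scenario supply $(u_t',v_t')$. If $\zeta_t>\epsilon$, its sketch lies in $E_t$ whenever its noise has nonnegative inner product with the relevant slope. Thus
$$\mu_{t-1}(E_t)\ge\tfrac12\Pr(\zeta_t>\epsilon\mid\mathcal F_t).$$
The squared Hellinger distance is at most the relative entropy, so
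$$\Big(\sqrt{\mu_{t-1}(E_t)}-\sqrt{\mu_t(E_t)}\Big)^2\le\mathrm{KL}(\mu_t\|\mu_{t-1}).$$
Hence $\mu_{t-1}(E_t)\le2/T+2\,\mathrm{KL}(\mu_t\|\mu_{t-1})$. By the chain rule, the expected relative entropies sum to $I(Y;\mathcal F_T)\le I(Y;\omega)$. Therefore
$$\sum_t\Pr(\zeta_t>\epsilon)\le4+4I(Y;\omega).\tag{14}$$

*Step 2: A noiseless sketch.* Consider a sequence with drift at most $A$ in the unit ball of $\mathbb R^m$. Fix a $\beta/2$-net of that ball with at most $(1+4/\beta)^m$ points. Start at the nearest net point, hold it until the sequence is more than $\beta$ away, and then move to the nearest net point again.

There are at most $2A/\beta$ moves, so the resulting sequence has entropy $\mathcal O(m(1+A/\beta)\log T)$. Applying this to $(u_t)$ and $(v_t)$ gives a sketch with
$$I(Y;\omega)=\mathcal O\big((nP+W)\epsilon^{-1}\log T\big).$$

*Step 3: A dimension-free sketch.* Keep $\tilde v_t$ from Step 2, and put $K=\lfloor(P-1)/\beta\rfloor$. Let $p_0,\dots,p_K$ be the points at arc lengths $0,\beta,\dots,K\beta$ along the polygon $u_1,\dots,u_T$, using the endpoint once the polygon is exhausted. There is a nondecreasing index $k(t)$ with $\|u_t-p_{k(t)}\|\le\beta$. The sequence $k(\cdot)$ takes at most $(T+1)^K$ values.

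Independently of $\omega$, let $\eta_0,\dots,\eta_K$ be independent $\mathcal N(0,\sigma^2I)$ vectors, and define
$$G_0=\eta_0,\qquad G_k=(1-\beta)G_{k-1}+\sqrt{2\beta-\beta^2}\,\eta_k.$$
Each $G_k$ is $\mathcal N(0,\sigma^2I)$. Set $\tilde p_k=p_k+G_k$ and $\tilde u_t=\tilde p_{k(t)}$.

Given $\omega$, the relative entropy of $(\tilde p_k)$ with respect to $(G_k)$ equals
$$\frac{\|p_0\|^2}{2\sigma^2}+\sum_{k=1}^K\frac{\|p_k-(1-\beta)p_{k-1}\|^2}{2\sigma^2(2\beta-\beta^2)}\le\frac{1+4K\beta}{2\sigma^2}\le\frac{2P}{\sigma^2}.$$
Here we used $\|p_k-(1-\beta)p_{k-1}\|\le2\beta$. The reference law does not depend on $\omega$, so this also bounds $I((\tilde p_k);\omega)$. Adding the entropies of $k(\cdot)$ and $(\tilde v_t)$ gives
$$I(Y;\omega)=\mathcal O\big((P\epsilon^{-2}+W\epsilon^{-1})\log T\big).$$
Use the better of the two sketches in (14).

## Appendix C: Proof of Lemma 4

Put $u_t=(1-\alpha)x_t^*$, and let $\mathbb E_t$ denote expectation given the past. Since $\psi_t(x_t^*)\le0$,
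$$\nabla\bar\psi_t(x_t)^{\mathsf T}(x_t-u_t)\ge\bar\psi_t(x_t)-\bar\psi_t(u_t)\ge\psi_t(x_t)-2\alpha.$$
By (9), we have $\mathbb E_td_t=\nabla\bar\psi_t(x_t)/(2n)$, $\mathbb E_t\|d_t\|^2\le1/(2n)$, and $\|d_t\|\le1/2$. The number $\bar h_t$ does not depend on $e_t$. Thus the point $\bar x=\Pi_{(1-\alpha)\mathcal X}(x_t-\bar h_td_t)$ satisfies
$$\mathbb E_t\|\bar x-u_t\|^2\le\|x_t-u_t\|^2-\frac{\bar h_t^2}{2n}+4\alpha.$$
Moreover, $\|x_{t+1}-\bar x\|\le\alpha/2$ and $h_t^2\le\bar h_t^2+4\alpha$. With (2), this gives
$$\mathbb E_t\Big[\|x_{t+1}-u_t\|^2+\frac{h_t^2}{2n}\Big]\le\|x_t-u_t\|^2+8\alpha.$$
Sum up to the end of the phase, which is a bounded stopping time, and use (2) for the motion of $u_t$. The expected sum of $h_t^2$ is at most $2n(4+4\delta_j+8\alpha T)\le16n(1+\delta_j)$.

## Appendix D: Proof of Lemma 5

Fix an integer $Q\ge12T^2/\gamma$. Let $I_0=[0,1/2]$, and choose $I_t$ uniformly among the $Q$ equal closed subintervals of $I_{t-1}$. The strategy $\mathcal A'$ draws these intervals itself. It simulates $\mathcal A$ on the losses $f_t(x)$ and the constraints
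$$\chi_t(x,z)=\max\{g_t(x),\ \mathrm{dist}(z,I_t)\},$$
and plays the first $n$ coordinates of each simulated action. It does not use the comparator.

Let $\theta$ be the midpoint of $I_T$, and put $\kappa=|I_T|/4$. The instance for $\mathcal A$ has the same losses and the constraints
$$g_t'(x,z)=\max\big\{\chi_t(x,z),\ \kappa\|(x,z)-(u_t,\theta)\|\big\}.$$
These are convex and $1$-Lipschitz. The only feasible point in slot $t$ is $(u_t,\theta)$, which lies in the unit ball. It is therefore the benchmark, and the first claim follows.

On the unit ball, the second term of $g_t'$ is smaller than $|I_t|$. So $g_t'=\chi_t$ in a neighborhood of any query with $\mathrm{dist}(z,I_t)\ge|I_t|$.

In the simulation, the at most two queries of slot $t$ are independent of which subinterval of $I_{t-1}$ becomes $I_t$. Each query is at distance less than $|I_t|$ from at most three candidates. The real and simulated runs thus coincide with probability at least $1-6T/Q$. Since $g_t'\ge g_t$ and each metric is at most $2T$, the second claim follows.
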